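\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{The Exact Price of Noise for Optimism in Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimism lets independent learners find the best joint policy of a deterministic cooperative game. In a stochastic game it confuses good teammates with good luck, and many heuristics have tried to separate the two. We determine how well this can be done. Consider $n$ agents with $A$ actions each, who keep every sampled action for $m$ visits to a state and may evaluate any statistic of the exact law of their own observations. For large $n$, the smallest worst-case loss in normalized value attainable with $A^{o(n)}$ policy evaluations of $A^{o(n)}$ bits is
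\[
\frac{\sinh^2x}{\sinh^2x+1-\gamma},\qquad x=\frac{n\log A}{4m},
\]
where $\gamma$ is the discount factor. Polynomially many evaluations attain this limit without communication. In the usual case $m=1$ the loss tends to its largest possible value, whatever risk measure or distributional critic is used. Learners that follow a monotone risk measure have a strictly worse limit, which we also find exactly. When the noise is small, the entropic critic is minimax optimal, including the leading constant.
\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), an \emph{independent learner} sees the state, the common reward and its own action, but not the actions of its teammates~\cite{claus}. Risk-neutral methods of this kind approach Nash equilibria in polynomially many exact updates~\cite{leonardos,gradientplay}, but an equilibrium can be far worse than the team optimum. The usual remedy is \emph{optimism}: an agent credits an action with its better outcomes and blames the worse ones on its teammates. Distributed $Q$-learning finds the optimum of every deterministic game in this way~\cite{lr00}. Zhang, Li, Ozdaglar, Shamma and Zardini~\cite{source} recently explained optimism through convex risk measures. Their value function is risk-seeking toward the agents' actions and neutral toward the environment, which is the distinction that cooperation calls for. Their decentralized recursion for it, however, assumes deterministic transitions.

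This assumption marks a difficulty already noted in~\cite{lr00}. A high return may mean that the teammates chose well, or only that the noise was favorable. Frequency-based~\cite{fmq}, hysteretic~\cite{hysteretic} and lenient~\cite{lenient} learners temper optimism to cope with this ambiguity; see the survey~\cite{survey}. The optimistic policy gradient of~\cite{zhao} leaves stochastic environments to future work, and the recent method of~\cite{li26} separates the two sources of randomness with a centralized critic. Methods that provably approach the optimum under noise keep statistics for every joint action~\cite{lr04,selection,xu26}, or freeze deterministic policies and try them in turn~\cite{yongacoglu,bql}. In the worst case they need exponentially large tables or exponentially many policies.

An intermediate device is to repeat a sampled action so that the noise can be averaged, as in commitment sequences~\cite{commitment}. To our knowledge, it has not been determined how much repetition is needed, or whether a better statistic could make it unnecessary. We therefore ask: \emph{How close to the team optimum can decentralized evaluation bring a team in a stochastic game, and does risk-seeking get there?}

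\paragraph*{Statement of contribution}
We answer both questions with matching upper and lower bounds, counting policy evaluations and treating each evaluation as exact. Theorem~\ref{thm:main} gives the limit for all decentralized critics. It shows that the determinism assumption in~\cite{source} reflects an obstacle that no choice of critic removes. To reach a small loss $\varepsilon$, it is necessary and sufficient to hold actions for about $n\log A/(4\sqrt{(1-\gamma)\varepsilon})$ visits. Theorem~\ref{thm:mono} shows that learners driven by monotone risk measures need about $n\log A/((1-\gamma)\varepsilon)$ visits, however often they update. Theorem~\ref{thm:small} shows that the entropic critic of~\cite{source}, paired with a randomized actor, is the best of all critics when the noise is small.

The proofs draw on several known ideas. The square-root threshold for finding one large coordinate from linear measurements comes from sketching~\cite{countsketch,mw}, and adaptive lower bounds with Gaussian noise appear in~\cite{acd,pw}. Chebyshev polynomials play a similar extremal role in estimation from moments~\cite{wuyang,tkv}. Two features of MARL require new arguments. Only product policies can be evaluated, and the law of repeated observations is nonlinear in the unknown game.

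\section{Preliminaries}
We first describe the games, then the information available to independent learners, and finally the instances used in the lower bounds. Logarithms are natural.

\subsection{Cooperative Markov Games}
There are $n\ge2$ agents with $A\ge2$ actions each. The joint action set $\cA$ has size $N=A^n$, and we put
\[
L=\log N=n\log A.
\]
The state set $\cS$ is finite and $\gamma\in[0,1)$. Joint action $a$ at state $s$ produces a common reward and a next state $(r,s')\in[0,1]\times\cS$ with an unknown law $\lambda_{s,a}$. The normalized value of a policy is $J^\pi(s)=(1-\gamma)\bE\sum_{t\ge0}\gamma^tr_t$, and $J^*$ is the optimal value. The \emph{loss} of $\pi$ is $\max_s(J^*(s)-J^\pi(s))\in[0,1]$. For $v\in[0,1]^{\cS}$, the one-step target and its mean are
\[
Y=(1-\gamma)r+\gamma v(s'),\qquad Q_v(s,a)=\bE_{\lambda_{s,a}}Y.
\]

\subsection{Decentralized Critics}
At a state $s$, the agents sample independently from $\pi=\prod_i\pi_i$ and keep their actions for $m$ visits to $s$. We call $m$ the \emph{hold length} and the resulting $m$ observations a \emph{block}. Ordinary learning has $m=1$. With unlimited data, agent $i$ learns the law of a block given its own action $c$. This is its \emph{local law}
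\begin{equation}\label{eq:local}
\Lambda_{i,c}=\sum_{a_{-i}}\pi_{-i}(a_{-i})\,\lambda_{s,(c,a_{-i})}^{\otimes m}.
\end{equation}
In the spirit of statistical queries~\cite{kearns}, we let the critic be any function of these laws.

\begin{defi}[Learner]\label{def:learner}
A \emph{query} consists of a state $s$, a product distribution $\pi$ with all $\pi_i(c)$ multiples of $2^{-b}$, a Borel map $\psi$ with values in $\{0,1\}^b$, and an event $E$ on blocks. Its answer has two parts:
\begin{enumerate}
\item the \emph{report} $\psi((\Lambda_{i,c})_{i,c})$;
\item a \emph{recalled} joint action, drawn with probability proportional to $\pi(a)\lambda_{s,a}^{\otimes m}(E)$, or a blank if all these weights vanish.
\end{enumerate}
A \emph{$(K,b)$-learner} makes $K$ queries, adaptively and possibly at random, and outputs a stationary product policy. It is \emph{communication-free} if it ignores recall and each agent uses only its index, its private randomness and reports on its own local laws.
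\end{defi}

Recall lets the agents remember what they played in an unusually good block, which is how ties are resolved in~\cite{lr00}. Our lower bounds allow recall and the pooling of all reports. Our algorithms use neither.

\begin{example}[Entropic critic]\label{ex:entropic}
Up to scaling, the averaged optimistic $Q$-function of~\cite{source} has the form
\begin{equation}\label{eq:ideal}
\bE_{a_{-i}\sim\pi_{-i}}\,e^{\beta Q_v(s,c,a_{-i})},\qquad\beta>0.
\end{equation}
What an agent can evaluate is the \emph{entropic critic} $\int e^{\beta\bar Y}d\Lambda_{i,c}$, where $\bar Y$ is the average target in the block. The two agree in deterministic games. Expectiles, expected maxima, quantiles and success frequencies are also functions of $\Lambda_{i,c}$.
\end{example}

\begin{rmk}[Scope]
The number $K$ measures iteration complexity, as in the analysis of exact policy gradient. It does not count samples. Finding a single good joint action takes $\Omega(N)$ samples even without noise, and our algorithms would also need exponentially many samples to form their reports. Methods that try all deterministic policies, or that change policy after every sample, avoid the restriction on $K$ by making exponentially many updates.
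\end{rmk}

\subsection{Survival Games and Chebyshev Polynomials}
A \emph{binary game} is specified by a vector $p\in[0,1]^{\cA}$. At a state $s_0$, joint action $a$ yields one fixed observation (success) with probability $p_a$ and another (failure) otherwise. Nothing else depends on $p$.

A \emph{survival game} is the binary game in which success pays $1$ and stays at $s_0$, while failure pays $0$ and leads to an absorbing state with zero reward. A policy with success probability $\rho$ has value $(1-\gamma)\rho/(1-\gamma\rho)$. If $p_{a^*}=1$ for some $a^*$, its loss is therefore
\[
\ell(\rho)=\frac{1-\rho}{1-\gamma\rho}.
\]
The function $\ell$ is decreasing. If also $p_a\le\rho$ for all $a\ne a^*$, then a policy $\pi$ has loss at least
\begin{equation}\label{eq:loss}
\ell\big(\rho+(1-\rho)\pi(a^*|s_0)\big)\ge\big(1-\pi(a^*|s_0)\big)\ell(\rho).
\end{equation}

We write $T_m$ for the Chebyshev polynomial of degree $m$~\cite{rivlin}. It satisfies $|T_m|\le1$ on $[-1,1]$ and $T_m(\cosh y)=\cosh my$. Hence
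\begin{equation}\label{eq:cheb}
\rho=\sech^2x\quad\Longrightarrow\quad T_m(2/\rho-1)=\cosh 2mx.
\end{equation}

\section{Exact Limits of Decentralized Optimism}
This section states the three limits and proves their lower bounds. The matching algorithms are given in Section~\ref{sec:alg}. Throughout, $\delta\in(0,1)$, and \emph{polynomial} means polynomial in $n,A,m,|\cS|,1/(1-\gamma)$ and $1/\delta$. The main tool says that a perfect joint action can be hidden among mediocre ones.

\begin{lemma}[Hidden optimum]\label{lem:hide}
There is an absolute constant $C$ with the following property. Fix a $(K,b)$-learner for binary games, and suppose that
\begin{equation}\label{eq:xminus}
x_-:=\frac{L-C\log(KbmnA/\delta)}{4m}>0.
\end{equation}
Then there are $a^*$ and $p$, with $p_{a^*}=1$ and $0<p_a\le\sech^2x_-$ for $a\ne a^*$, such that the output satisfies $\bE\,\pi(a^*|s_0)\le\delta$.
\end{lemma}

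The proof is in the Appendix. It cancels the effect of $a^*$ on all the queried local laws by a small change in the other $p_a$.

\begin{theorem}[Limit for all decentralized critics]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $x_->0$, every $(K,b)$-learner has expected loss at least $(1-\delta)\,\ell(\sech^2x_-)$ in some two-state game.
\item[(b)] A communication-free learner with polynomial $K$ and $b$ has expected loss at most $\ell(\sech^2x_+)+\delta$ in every game, where
\[
x_+=\frac{L+\log(64(1+L))}{4m}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Apply Lemma~\ref{lem:hide} to survival games and take expectations in \eqref{eq:loss}.
\end{proof}

Existing optimistic methods use their critics in a particular way: they move away from actions whose returns look worse in every respect. We now isolate this property.

\begin{defi}[Monotone learner]
In a survival game, action $c$ of agent $i$ is \emph{dominated} under $\pi$ if, for each $t=1,\dots,m$ and each $c'\ne c$, the probability of at least $t$ successes is strictly smaller under $\Lambda_{i,c}$ than under $\Lambda_{i,c'}$. A learner is \emph{monotone} if, in every survival game, its policies at $s_0$ satisfy three conditions. The first policy is uniform. Each update gives a currently dominated action probability at most $\max\{\pi_i(c),1/A\}$. The output is one of the policies visited. The number of updates and their precision are unrestricted.
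\end{defi}

Suppose an agent values success above failure and scores each action by an entropic risk, an expectile or an expected maximum of $\bar Y$. A dominated action then has the strictly lowest score. Greedy, $\varepsilon$-greedy, Boltzmann and projected-gradient updates from the uniform policy are therefore monotone. This includes both updates of~\cite{source} when they use the entropic critic, for every $\beta$.

\begin{theorem}[Limit for monotone learners]\label{thm:mono}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rho:=(17mnA/N)^{1/m}<1$, there is a survival game in which every monotone learner has loss at least $(1-1/N)\ell(\rho)$.
\item[(b)] A communication-free monotone learner has loss at most $\ell(N^{-1/m})+\delta$ in every game after polynomially many updates.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Fix $a^*$ and put $h=\rho(1-\rho)/(2mn)$. Set $p_{a^*}=1$, and for $a\ne a^*$ set
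\[
p_a=\rho-h\,|\{i:a_i=a_i^*\}|.
\]
We claim that if $\pi_i(a_i^*)\le1/A$ for all $i$, then every $a_i^*$ is dominated. By induction these inequalities then hold forever, and \eqref{eq:loss} gives the result.

Fix $t$ and let $G(q)=\Pr(\mathrm{Bin}(m,q)\ge t)$, so that $G'(q)\propto q^{t-1}(1-q)^{m-t}$. Put $p^\circ=\rho-nh$, and let $g>0$ be the minimum of $G'$ on $[p^\circ,\rho]$. For $q\in[p^\circ,\rho]$ and $q'\in[p^\circ,1]$,
\[
\frac{G'(q')}{G'(q)}\le q^{1-m}\Big(1+\frac1{2m}\Big)^m\le4\rho^{1-m}.
\]
Since $1-p^\circ\le2(1-\rho)$, we obtain $G(1)-G(p^\circ)\le8(1-\rho)\rho^{1-m}g$.

Let agent $i$ switch to $a_i^*$ from another action. If $p_{a^*}$ were $p^\circ$, the probability of at least $t$ successes would fall by at least $hg$. Raising $p_{a^*}$ to $1$ restores at most $8A^{1-n}(1-\rho)\rho^{1-m}g$. This is less than $hg$ because $\rho^m>16mnA^{1-n}$, which proves the claim.
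\end{proof}

\begin{cor}[Critical hold lengths]\label{cor:limit}
Fix $\gamma$ and $|\cS|\ge2$. Let $n\to\infty$, with $A$ arbitrary and $L/(4m)\to x\in(0,\infty]$. Among learners with $Kb=N^{o(1)}$, the best limiting worst-case expected loss is
\[
\ell(\sech^2x)=\frac{\sinh^2x}{\sinh^2x+1-\gamma}.
\]
Among monotone learners it is $\ell(e^{-4x})$. For a target loss $\varepsilon\in(0,1)$, put $\omega=(1-\gamma)\varepsilon/(1-\varepsilon)$. The critical hold lengths of the two classes are
\begin{equation}\label{eq:critical}
m^*\sim\frac{n\log A}{4\arsinh\sqrt\omega},\qquad
m^*_{\rm mon}\sim\frac{n\log A}{\log(1+\omega)}.
\end{equation}
\end{cor}
\begin{proof}
Take $\delta=1/n$. Every polynomial in $n,A,m$ is $N^{o(1)}$, so $x_\pm\to x$ and $(17mnA/N)^{1/m}\to e^{-4x}$. Finally, $\ell(\rho)=\varepsilon$ exactly when $1/\rho=1+\omega$.
\end{proof}

The last result concerns games that are nearly deterministic. Call a game \emph{$\varsigma$-noisy} if its transitions are deterministic and every reward satisfies $\bE e^{t(r-\bE r)}\le e^{\varsigma^2t^2/2}$ for all real $t$.

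\begin{theorem}[Optimality of the entropic critic]\label{thm:small}
Let $\varsigma>0$.
\begin{enumerate}
\item[(a)] If $x_-\ge1$, every $(K,b)$-learner has expected loss at least
\[
(1-\delta)\tanh^2(x_-)\min\big\{1,\,2\varsigma\sqrt{\log\sinh x_-}\big\}
\]
in some $\varsigma$-noisy game with one state.
\item[(b)] A communication-free learner that searches with the entropic critic has expected loss at most $2\varsigma\sqrt{x_+}+\delta$ in every $\varsigma$-noisy game. Its $K$ and $b$ are polynomial, with $1/\varsigma$ as an additional parameter.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Let $\Delta$ be the minimum in the statement and let $\rho=\sech^2x_-<1/2$. Apply Lemma~\ref{lem:hide} to one-state games in which success pays $\Delta$ and failure pays $0$. The expected loss is at least $(1-\delta)(1-\rho)\Delta$.

It remains to check the noise level. The Kearns--Saul inequality~\cite{ks,bk} states that a Bernoulli variable $X$ with mean $p\in(0,1/2)$ satisfies
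\[
\log\bE e^{t(X-p)}\le\frac{(1-2p)\,t^2}{4\log((1-p)/p)}.
\]
For $p\le\rho$ we have $(1-p)/p\ge\sinh^2x_-$, so $\Delta X$ meets the required bound. The reward at $a^*$ is constant.
\end{proof}

\begin{rmk}[Interpretation]
For $m=1$, and indeed for $m=o(n\log A)$, the limit in Corollary~\ref{cor:limit} equals $1$. Every decentralized critic then loses almost the whole value of some game. In contrast, the centralized quantity \eqref{eq:ideal} gives arbitrarily small loss in polynomially many updates (Remark~\ref{rmk:central}). Centralized and decentralized critics yield the same expected risk-neutral gradient~\cite{lyu}, but for reaching the team optimum they are exponentially far apart.

When $m=o(L)$, $Kb=N^{o(1)}$ and $\varsigma^2L\le m$, both bounds in Theorem~\ref{thm:small} have leading term
\[
\varsigma\sqrt{n\log A/m}.
\]
In this regime, knowing the entire local law is worth no more than knowing one exponential moment.
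\end{rmk}

\section{Optimal Updates for Multi-Agent Learning}\label{sec:alg}
We now construct the three learners. A \emph{statistic} is a bounded function $U$ of a block. At a fixed state it defines a score on joint actions,
\[
F(a)=\int U\,d\lambda_{s,a}^{\otimes m}.
\]
By \eqref{eq:local}, agent $i$ can evaluate $\int U\,d\Lambda_{i,c}=\bE_{a_{-i}\sim\pi_{-i}}F(c,a_{-i})$. The task is to find a joint action with a large score from such averages.

\subsection{Decentralized Search}
The simplest routine is \emph{greedy search}. Starting from the uniform policy, agents $1,\dots,n$ commit in turn to an action with the largest average score. This is the policy-iteration step of~\cite{source}, taken one agent at a time as in~\cite{bertsekas}. The expected score never decreases, so for $F\ge0$ the result satisfies
\begin{equation}\label{eq:greedy}
F(a)\ge\|F\|_\infty/N.
\end{equation}

To replace $N$ by about $\sqrt N$, the uncommitted agents weight their actions by random complex phases, so that the many small scores largely cancel. Complex weights cannot be played, but their effect can be extrapolated from genuine policies. Put
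\[
M=4\sqrt{(1+L)N},\qquad \epsilon_0=\frac1{12n(1+L)}.
\]
Let $\mathcal G$ be the equally spaced $n\times n$ grid in $[0,\epsilon_0/(3A)]^2$, and let $u$ be the uniform distribution on one agent's actions.

\begin{algorithm}[h]
\caption{Agent $i$'s Random-Phase Search}\label{alg:search}
\begin{algorithmic}[1]
\Require State $s$, statistic $U$
\State Draw $z_i(c)$ uniformly on the unit circle, independently for each action $c$
\State $w_i\gets z_i/\sum_cz_i(c)$ if $|\sum_cz_i(c)|\ge\epsilon_0$, else $w_i\gets u$
\For{$k=1$ to $n$}
\For{$(\xi,\xi')\in\mathcal G$}
\State If $i<k$, play the committed action $a_i$
\State If $i>k$, play $u+\xi(\mathrm{Re}\,w_i-u)+\xi'\,\mathrm{Im}\,w_i$
\State If $i=k$, play $u$ and record $\int U\,d\Lambda_{i,c}$ for all $c$
\EndFor
\If{$i=k$}
\State Interpolate the records for each $c$ by a polynomial $f_c(\xi,\xi')$ of degree below $n$ in each variable
\State Commit to $a_i=c$ with probability proportional to $|f_c(1,\sqrt{-1})|^2$ (arbitrarily if all vanish)
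\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Random-phase search]\label{lem:search}
Suppose that $|U|\le e^\Gamma$ and $\|F\|_\infty\ge1$. Algorithm~\ref{alg:search} can be run with $n^3$ queries of $\mathrm{poly}(n,A,\Gamma)$ bits. With probability at least $1/(4(1+L))$, its output satisfies $|F(a)|>\|F\|_\infty/M$.
\end{lemma}
\begin{proof}
For a prefix $a_{1:i}$, define
\[
P(a_{1:i})=\sum_{a_{i+1},\dots,a_n}F(a)\prod_{k>i}z_k(a_k).
\]
Thus $P(a_{1:n})=F(a)$, and
\begin{equation}\label{eq:rec}
P(a_{1:i-1})=\sum_cz_i(c)P(a_{1:i-1},c).
\end{equation}
Put $Z_i=\sum_c|P(a_{1:i-1},c)|^2$. We first study the ideal procedure in which agent $i$ chooses $c$ with probability $|P(a_{1:i-1},c)|^2/Z_i$.

\emph{The initial sum is often large.} We use Mahler's argument~\cite{mahler}. For $\zeta$ uniform on the unit circle, Jensen's formula gives $\bE\log|\alpha\zeta+\alpha'|\ge\log|\alpha|$. Let $a^*$ maximize $|F|$. Applying the formula to \eqref{eq:rec} with $\zeta=z_i(a_i^*)$, for $i=1,\dots,n$, shows that
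\[
X=\log\big(|P(\emptyset)|/\|F\|_\infty\big)
\]
has nonnegative mean. Also $X\le L$. Hence the event $\Omega=\{X\ge-1\}$ has probability at least $1/(1+L)$.

\emph{Small scores are rarely chosen.} Fix $a$. Put $R_i=|P(a_{1:i-1})|^2/Z_i$, with $R_i=0$ if $Z_i=0$. This ratio depends only on $z_i,\dots,z_n$. By \eqref{eq:rec} and the orthogonality of the phases, $\bE[R_i\mid z_{i+1},\dots,z_n]\le1$. Therefore $\bE\prod_iR_i\le1$. Given phases in $\Omega$, the probability of the output $a$ is either zero or
\[
\prod_{i=1}^n\frac{|P(a_{1:i})|^2}{Z_i}=\frac{|F(a)|^2}{|P(\emptyset)|^2}\prod_{i=1}^nR_i.
\]
It follows that $\Pr(\Omega,\text{output }a)\le e^2|F(a)|^2/\|F\|_\infty^2$. Summing over all $a$ with $|F(a)|\le\|F\|_\infty/M$ gives at most $e^2N/M^2\le1/(2(1+L))$. So with probability at least $1/(2(1+L))$, the event $\Omega$ occurs and the ideal procedure succeeds.

\emph{Implementation.} The entries of $w_i$ sum to $1$ and have modulus at most $1/\epsilon_0$. All vectors played are therefore probability distributions. Conditioning on all but one phase gives $\Pr(|\sum_cz_i(c)|<\epsilon_0)\le\epsilon_0$. Suppose that this happens for no agent. The recorded averages are polynomials of degree below $n$ in $(\xi,\xi')$, so interpolation is exact and
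\[
f_c(1,\sqrt{-1})=\frac{P(a_{1:i-1},c)}{\prod_{k>i}\sum_{c'}z_k(c')}.
\]
The denominator does not depend on $c$. With exact arithmetic the algorithm thus coincides with the ideal procedure.

It remains to control rounding. By \eqref{eq:rec}, $Z_i\ge|P(a_{1:i-1})|^2/A$. Agent $i$ chooses an action with $|P(a_{1:i})|^2<\epsilon_0Z_i/A$ with probability at most $\epsilon_0$. Hence on $\Omega$, except with probability $n\epsilon_0$, every $Z_i$ is at least $e^{-2}(\epsilon_0/A^2)^n$. The denominator above has modulus at most $A^n$, and Lagrange extrapolation magnifies errors by at most $(nA/\epsilon_0)^{O(n)}$. Keeping $O(\Gamma+n\log(nA/\epsilon_0))$ bits of each probability and each record then changes each of the $n$ choices by at most $\epsilon_0$ in total variation. The three sources of error cost at most $3n\epsilon_0=1/(4(1+L))$ in total.
\end{proof}

\subsection{Decentralized Learning Algorithm}
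Algorithm~\ref{alg:update} places a search routine inside value iteration. Its parameters are
\begin{gather*}
\eta=\frac{(1-\gamma)\delta}6,\qquad H=\Big\lceil\frac{\log(3/\delta)}{1-\gamma}\Big\rceil,\\
R=\big\lceil4(1+L)\log(3H|\cS|/\delta)\big\rceil.
\end{gather*}
When the team plays a fixed joint action, all agents observe the same law. They therefore compute the same $v$ without communicating.

\begin{algorithm}[h]
\caption{Agent $i$'s Policy Improvement}\label{alg:update}
\begin{algorithmic}[1]
\Require A search routine and a list of statistics of the targets $Y_1,\dots,Y_m$ in a block
\State $v\gets0$ and $\mu_i(\cdot|s)\gets u$ for all $s$
\For{$H$ sweeps}
\State $v^+\gets v$; form all targets in this sweep from $v$
\For{each state $s$, each statistic, and $R$ trials}
\State Run the search to obtain a candidate action $a_i$
\State Play it and evaluate $\hat q=\eta\lfloor Q_v(s,a)/\eta\rfloor$
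\State If $\hat q>v^+(s)$, set $v^+(s)\gets\hat q$ and make $\mu_i(\cdot|s)$ the point mass at $a_i$
\EndFor
\State $v\gets v^+$
\EndFor
\State \Return $\mu_i$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Propagation of search errors]\label{lem:vi}
Let $\rho\in[0,1]$ and $\Delta\ge0$. Suppose that in every sweep and at every state, some candidate $a$ satisfies
\[
Q_v(s,a)\ge\rho\max_{a'}Q_v(s,a')-\Delta-\eta.
\]
Then $\mu$ has loss at most $\ell(\rho)+\Delta/(1-\gamma)+2\delta/3$.
\end{lemma}
\begin{proof}
The vector $v$ never decreases, so each sweep preserves the inequality $v(s)\le\bE_{a\sim\mu(\cdot|s)}Q_v(s,a)$. Iterating it gives $v\le J^\mu\le J^*$. Let $D=\|J^*-v\|_\infty$. Since $\max_aQ_v(s,a)\ge J^*(s)-\gamma D$ and $J^*\le1$, one sweep replaces $D$ by at most
\[
1-\rho+\gamma\rho D+\Delta+2\eta.
\]
After $H$ sweeps, $D\le\gamma^H+(1-\rho+\Delta+2\eta)/(1-\gamma\rho)$, which gives the bound.
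\end{proof}

We can now prove the upper bounds. At a given state, write $q^*=\max_aQ_v(s,a)$. Given the joint action, the targets in a block are independent, so
\begin{equation}\label{eq:moments}
\bE[Y_1\cdots Y_k\mid a]=Q_v(s,a)^k,\qquad0\le k\le m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each level $\theta\in\{\eta,2\eta,\dots\}\cap(0,1]$, expand $T_m(2q/\theta-1)=\sum_kc_kq^k$ and put
\[
U_\theta=\sum_{k=0}^mc_kY_1\cdots Y_k.
\]
By \eqref{eq:moments}, its score is $F(a)=T_m(2Q_v(s,a)/\theta-1)$. The coefficients alternate in sign, so $|U_\theta|\le T_m(2/\theta+1)\le(6/\eta)^m$. Run Algorithm~\ref{alg:update} with these statistics and random-phase search. Both $K$ and $b$ are polynomial.

Let $\rho=\sech^2x_+$. If $\rho q^*<\eta$, every candidate meets the condition of Lemma~\ref{lem:vi} with $\Delta=0$. Otherwise take the largest level $\theta\le\rho q^*$. Since $2mx_+=\log2M$, equation \eqref{eq:cheb} gives
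\[
\|F\|_\infty\ge T_m(2/\rho-1)\ge M.
\]
A successful search then returns $a$ with $|F(a)|>1$. This forces $Q_v(s,a)>\theta\ge\rho q^*-\eta$. By Lemma~\ref{lem:search} and the choice of $R$, with probability at least $1-\delta/3$ some trial succeeds in every sweep and at every state. Lemma~\ref{lem:vi} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(b)]
Use greedy search with $U=Y_1\cdots Y_m$, whose score is $Q_v^m$. By \eqref{eq:greedy}, Lemma~\ref{lem:vi} applies with $\rho=N^{-1/m}$ and $\Delta=0$. In a survival game, $v$ vanishes at the absorbing state, so the average score is a positive multiple of the probability of $m$ successes. A dominated action is thus never chosen, and a restart gives it probability $1/A$. The learner is monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
Put $\tilde\varsigma=(1-\gamma)\varsigma$. Use random-phase search with
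\[
U=e^{\beta\bar Y},\qquad\beta=\sqrt{2m\log M}/\tilde\varsigma.
\]
Jensen's inequality and the noise assumption give
\[
\beta Q_v(s,a)\le\log F(a)\le\beta Q_v(s,a)+\beta^2\tilde\varsigma^2/(2m).
\]
A successful search therefore returns $a$ with
\[
q^*-Q_v(s,a)\le\frac{\log M}\beta+\frac{\beta\tilde\varsigma^2}{2m}\le2\tilde\varsigma\sqrt{x_+}.
\]
Apply Lemma~\ref{lem:vi} with $\rho=1$ and $\Delta=2\tilde\varsigma\sqrt{x_+}$. Failed searches add at most $\delta/3$, as before.
\end{proof}

\begin{rmk}[Interpretation]\label{rmk:central}
A centralized critic can supply the score $F=e^{\beta Q_v}$ of \eqref{eq:ideal} for any $\beta$. Greedy search then has $\Delta=L/\beta$, and the loss can be made arbitrarily small. In a survival game, a decentralized statistic supplies only a polynomial of degree $m$ in $Q_v$. Among such polynomials bounded by $1$ on $[0,\theta]$, the Chebyshev polynomial grows fastest above $\theta$. It is optimistic about large values, but it oscillates on small ones and so is not a risk-seeking utility. Theorem~\ref{thm:mono} shows that an optimal learner has to give up monotonicity.
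\end{rmk}

\section{Numerical Comparison}
Table~\ref{tab:hold} evaluates the large-team formulas \eqref{eq:critical}; it does not report simulations. The cost of monotonicity grows with the horizon and with the required accuracy.

\begin{table}[h]
\centering
\caption{Critical hold length divided by $n\log A$.}\label{tab:hold}
\begin{tabular}{cccc}
\toprule
$\gamma$ & Loss $\varepsilon$ & All learners & Monotone learners\\
\midrule
0 & 0.1 & 0.76 & 9.5\\
0.9 & 0.1 & 2.38 & 90.5\\
0.99 & 0.1 & 7.50 & 900.5\\
0.99 & 0.01 & 24.9 & 9900.5\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined how well a large team can do in a stochastic game with decentralized critics and subexponentially many policy evaluations. No statistic removes the need to repeat actions, and the required number of repetitions has a closed form. Risk-seeking supplies the optimal critic when the noise is small. With general noise, monotone updates need quadratically more repetition as a function of the horizon and the accuracy.

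Three questions remain. The first is the exact trade-off when the number of evaluations is a fixed power of $N$. The second is whether the optimal hold length can be combined with a near-optimal number of samples. The third is how much structure, such as local interaction among agents, is needed to remove the factor $n$ from \eqref{eq:critical}.

\appendix[Proof of Lemma~\ref{lem:hide}]
Put $B=KbmnA/\delta\ge4$, $\rho=\sech^2x_-$ and $t_*=2/\rho-1$. By \eqref{eq:cheb} and \eqref{eq:xminus},
\begin{equation}\label{eq:budget}
1\le T_m(t_*)\le B^{-C/2}\sqrt N.
\end{equation}
In particular $N\ge B^C$. All exponents in the notation $B^{O(1)}$ are absolute and independent of $C$, which we take sufficiently large. We bound the average of $\pi(a^*|s_0)$ over a random game whose law does not depend on the learner's randomness. We may therefore assume that the learner is deterministic. Vector norms are Euclidean.

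\emph{Step 1: The random game.}
We use the variable $t=2p/\rho-1$. The interval $0\le p\le\rho$ becomes $[-1,1]$, and $p=1$ becomes $t_*$. Let $\tau_1,\dots,\tau_m$ be the zeros of $T_m$. Define $\phi:\bR\to\bR^m$ by $\phi(0)=0$ and
\[
\phi_k'(t)=\frac1m+\frac2m\sum_{l=1}^{m-1}T_l(\tau_k)T_l(t).
\]
By discrete orthogonality, these derivatives are the Lagrange basis at the zeros~\cite{rivlin}. Thus $\phi'(\tau_k)$ is the unit vector $\mathbf e_k$, and $1,\phi_1,\dots,\phi_m$ span the polynomials of degree at most $m$.

Markov's inequality states that $\|P'\|_\infty\le m^2\|P\|_\infty$ on $[-1,1]$ for every such polynomial $P$. It gives $|\tau_k|\le1-m^{-2}$. Since $|\phi_k'|\le2$ on $[-1,1]$, it also gives $|\phi_k''|\le2m^2$ there. On $[-1,t_*]$ we have $|\phi_k'|\le2T_{m-1}(t_*)$, and $t_*T_{m-1}(t_*)\le T_m(t_*)$. Hence
\begin{equation}\label{eq:jump}
|\phi(t_*)-\phi(t)|\le4\sqrt m\,T_m(t_*),\qquad|t|\le1.
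\end{equation}

Independently for each $a$, draw a \emph{type} $k_a$ uniformly from $\{1,\dots,m\}$ and an independent $g_a\in[-1,1]$ with density $f(g)=\frac{15}{16}(1-g^2)^2$. This density vanishes at the endpoints, and $\bE(f'/f)^2=10$. Put
\[
t_a=\tau_{k_a}+\nu g_a,\qquad\nu=\frac1{16m^3}.
\]
Then $|t_a|<1$, and
\begin{equation}\label{eq:near}
|\phi'(t_a)-\mathbf e_{k_a}|\le\frac1{8\sqrt m}.
\end{equation}
The values $p_a=\rho(1+t_a)/2$ form the \emph{background}. The random game is obtained by choosing $j\in\cA$ uniformly and raising $p_j$ to $1$.

\emph{Step 2: Most joint actions have little weight in the queries.}
Let $\cY$ be the set of answer sequences, so that $\log|\cY|\le K(b+\log(N+1))\le B^{O(1)}$. A sequence $y\in\cY$ determines the queries and the output. Put $d=KnA$. For each $a$, let $v_a\in\mathbb Z^d$ list the integers
\[
2^{bn}\,\mathbf 1\{a_i=c\}\,\pi_{-i}(a_{-i})
\]
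over all queries, agents $i$ and actions $c$. The probability of any block at $s_0$ is a polynomial of degree at most $m$ in $t_a$. All queried local laws are therefore determined by $\sum_av_a\otimes\phi(t_a)$.

We construct a set $I=I(y)\subseteq\cA$. First delete the recalled joint actions and those with output probability above $N^{-1/2}$ at $s_0$. This deletes at most $K+\sqrt N$ elements. Put
\[
D=d\log(Nd\,4^{bn}),\qquad\kappa^2=8dD/\delta\le B^{O(1)}.
\]
Let $G=\sum_{a\in I}v_av_a^\top$, with pseudoinverse $G^+$. As long as some $a\in I$ has leverage $v_a^\top G^+v_a>\kappa^2/N$, delete the first such $a$ and recompute $G$.

The product of the nonzero eigenvalues of $G$ is a positive integer, because it is a sum of principal minors. It is at most $e^D$. Deleting a vector of leverage $1$ lowers the rank. Any other deletion preserves the rank and multiplies this product by at most $1-\kappa^2/N$. There are thus at most $d(1+DN/\kappa^2)$ deletions in this stage, and
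\begin{equation}\label{eq:few}
|\cA\setminus I|\le K+\sqrt N+d+\delta N/8\le\delta N/4.
\end{equation}
Let $r\le d$ be the final rank. For $a\in I$, let $u_a\in\bR^r$ be the coordinates of $(G^+)^{1/2}v_a$ in an orthonormal basis of the range of $G$. Then $v_a$ is a fixed linear image of $u_a$, and
\begin{equation}\label{eq:white}
\sum_{a\in I}u_au_a^\top=\mathrm{Id},\qquad|u_a|\le\kappa/\sqrt N.
\end{equation}

\emph{Step 3: The types are balanced.}
Call the types \emph{balanced} if, for every $y$ and $k$,
\[
\sum_{a\in I(y):\,k_a=k}u_au_a^\top\succeq\frac{\mathrm{Id}}{2m}.
\]
For fixed $y$ this matrix has mean $\mathrm{Id}/m$. It suffices that every entry be within $1/(2md)$ of its mean. By \eqref{eq:white}, Hoeffding's inequality and a union bound, the probability of imbalance is at most
\[
2|\cY|md^2\exp\Big(-\frac{N}{2m^2d^2\kappa^4}\Big)\le\frac\delta4.
\]
In Steps 4--6 we fix balanced types and a joint action $j$.

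\emph{Step 4: Inserting the optimum gradually.}
For $\theta\in[0,1]$, replace the block law at $j$ by a mixture of its background law, with weight $1-\theta$, and the all-success block, with weight $\theta$. Definition~\ref{def:learner} makes sense for these block laws. Let $P_\theta(y\mid g)$ be the resulting probability of the answers $y$. Then $\sum_yP_\theta(y\mid g)=1$.

Fix $y$ with $j\in I(y)$, and put $I'=I(y)\setminus\{j\}$. Condition on all $g_a$ with $a\notin I'$, and define
\[
X=\sum_{a\in I'}u_a\otimes\phi(t_a),\qquad h=u_j\otimes\big(\phi(t_*)-\phi(t_j)\big).
\]
The vector $h$ is now constant. The reports and the normalizing factors of the recall probabilities are functions of the local laws, hence of $X+\theta h$. The unnormalized recall weights are constant, since the recalled actions lie outside $I(y)$. Therefore
\[
P_\theta(y\mid g)=\Psi(X+\theta h)
\]
for a Borel function $\Psi$ with values in $[0,1]$ that does not depend on $\theta$. By \eqref{eq:budget}, \eqref{eq:jump} and \eqref{eq:white},
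\begin{equation}\label{eq:h}
|h|\le4\kappa\sqrt m\,B^{-C/2}.
\end{equation}

\emph{Step 5: Integration by parts.}
We use the finite-dimensional form of Malliavin's integration by parts~\cite{nualart}. If $r=0$, nothing depends on $\theta$, and we take $S=0$ below. Otherwise, for $a\in I'$, let
\[
w_a=\frac{\partial X}{\partial g_a}=\nu\,u_a\otimes\phi'(t_a),\qquad w_a'=\frac{\partial w_a}{\partial g_a}.
\]
Both vectors have norm at most $|u_a|$. Put $\Sigma=\sum_{a\in I'}w_aw_a^\top$.

We claim that $\Sigma$ is well conditioned for every $g$. Removing $j$ from a balanced sum leaves at least $\mathrm{Id}/(4m)$, because $\kappa^2/N\le1/(4m)$. Let $Z\in\bR^{r\times m}$ have Frobenius norm $1$. By \eqref{eq:near} and \eqref{eq:white},
\begin{align*}
&\Big(\sum_{a\in I'}\big(u_a^\top Z\phi'(t_a)\big)^2\Big)^{1/2}\\
&\qquad\ge\Big(\sum_{a\in I'}(u_a^\top Z\mathbf e_{k_a})^2\Big)^{1/2}-\frac1{8\sqrt m}\ge\frac3{8\sqrt m}.
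\end{align*}
Thus $\|\Sigma^{-1}\|\le8m/\nu^2=2^{11}m^7=:\chi$.

Define $\xi_a=w_a^\top\Sigma^{-1}h$, so that $\sum_a\xi_aw_a=h$. For smooth $\Psi$, the chain rule gives
\[
\partial_\theta\Psi(X+\theta h)=\sum_{a\in I'}\xi_a\,\partial_{g_a}\Psi(X+\theta h).
\]
Integrate by parts in each $g_a$. There are no boundary terms, since $f(\pm1)=0$. We obtain
\begin{equation}\label{eq:ibp}
\bE\Psi(X)-\bE\Psi(X+h)=\int_0^1\bE[\Psi(X+\theta h)S]\,d\theta,
\end{equation}
where $S=\sum_{a\in I'}\big(\partial_{g_a}\xi_a+\xi_a\,(f'/f)(g_a)\big)$. Both sides of \eqref{eq:ibp} integrate $\Psi$ against a finite signed measure. The identity therefore holds for every bounded Borel $\Psi$.

Differentiating $\xi_a$ gives
\begin{align*}
S={}&W^\top\Sigma^{-1}h\\
&-\sum_{a\in I'}w_a^\top\Sigma^{-1}\big(w_a'w_a^\top+w_a(w_a')^\top\big)\Sigma^{-1}h,
\end{align*}
where
\[
W=\sum_{a\in I'}u_a\otimes\zeta_a,\quad
\zeta_a=\nu^2\phi''(t_a)+\nu\frac{f'(g_a)}{f(g_a)}\phi'(t_a).
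\]
Since $\sum_a|u_a|^3\le d$, we conclude that
\begin{equation}\label{eq:S}
|S|\le\chi|h|\,\big(|W|+2\chi d\big).
\end{equation}

\emph{Step 6: Adaptivity.}
We bound $S=S_y$ simultaneously over all $y$ with $j\in I(y)$. Expectations are now over all of $g$. The vectors $\zeta_a$ are independent and do not depend on $y$. They have mean zero, because $f\zeta_a$ is the derivative of $\nu f\phi'(t_a)$ with respect to $g_a$. Each coordinate has $L^2$ norm at most $2m^2\nu^2+2\nu\sqrt{10}\le1$.

We use symmetrization and the standard maximal inequality~\cite{blm}. The latter says that for independent random signs $\epsilon_a$ and a finite set $\mathcal V$ of vectors,
\[
\bE\max_{c\in\mathcal V}\Big|\sum_a\epsilon_ac_a\Big|\le\sqrt{2\log(2|\mathcal V|)}\,\max_{c\in\mathcal V}|c|.
\]
Apply it, conditionally on the $\zeta_a$, to the at most $dm|\cY|$ coordinates of the vectors $W_y$. By \eqref{eq:white}, every coefficient vector has norm at most $\kappa(N^{-1}\sum_a|\zeta_a|^2)^{1/2}$. This quantity has mean at most $\kappa\sqrt m$. Hence
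\[
\bE\max_y|W_y|\le2\kappa m\sqrt{2d\log(2dm|\cY|)}\le B^{O(1)}.
\]
Together with \eqref{eq:h} and \eqref{eq:S}, this gives
\[
\bE\max_y|S_y|\le B^{O(1)-C/2}\le\delta/4.
\]
Now average \eqref{eq:ibp} over the conditioned variables and sum over $y$ with $j\in I(y)$. The probabilities $P_\theta(y\mid g)$ sum to at most $1$, so
\begin{equation}\label{eq:compare}
\Pr\nolimits_{\theta=1}\big(j\in I(y)\big)\ge\Pr\nolimits_{\theta=0}\big(j\in I(y)\big)-\delta/4.
\end{equation}

\emph{Step 7: Conclusion.}
At $\theta=0$, the law of the answers does not depend on $j$. By \eqref{eq:few}, a uniform $j$ then lies in $I(y)$ with probability at least $1-\delta/4$. Combining this with \eqref{eq:compare} and Step 3, we find that $j\in I(y)$ with probability at least $1-3\delta/4$ in the random game. On this event the output gives $j$ probability at most $N^{-1/2}\le\delta/4$. Thus $\bE\,\pi(j|s_0)\le\delta$ on average over the random game and the learner's randomness. The same bound therefore holds in at least one game, with $a^*=j$.\hfill$\square$

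\end{document}
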